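\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\He}{\operatorname{He}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\err}{O(q^{-1/10})}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}[Definition]{Example}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\begin{document}

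\title{On the Number of Random Bit Flips that\\
       LP Decoding Corrects in Codes from Projective Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study linear programming (LP) decoding of the binary code whose
  parity-check matrix is the incidence matrix of $\PGq$, $q$ a power of two.
  This decoder is known to correct all patterns of $q/2$ bit flips and no
  pattern of more than $q$. We prove that, for uniformly random patterns and
  $q\to\infty$, it passes from success to failure at
  $q-\kappa^*\sqrt q+o(\sqrt q)$ flips. The constant $\kappa^*>0$ is the value
  of an explicit two-variable minimization, numerically about $1.55$. This
  determines the limiting waterfall curve on the binary symmetric channel.
\end{abstract}

\section{Introduction}

Let $q$ be a power of two, let $n\defeq q^2+q+1$, and let $\mH$ be the
$n\times n$ incidence matrix of $\PGq$, with rows indexed by the lines and
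columns by the point set $\cP$. It is the parity-check matrix of a type-I
PG-LDPC code~\cite{KLF} of minimum distance $q+2$. LP decoding of this code is
governed by the fundamental cone~\cite{FWK,KV}
\[
  \cK\defeq\Big\{\omega\in\R_+^{\cP} \;\Big|\;
  \omega_x\le\sum_{y\in L\setminus\{x\}}\omega_y
  \text{ for all lines $L$ and all $x\in L$}\Big\},
\]
whose elements are the pseudo-codewords. We consider the binary symmetric
channel (BSC) and assume, as we may, that the zero codeword is sent.

\begin{Definition}
  A \emph{pattern} is a set $E\subseteq\cP$ of flipped positions. Its cost
  vector is $\lambda\defeq\one-2\cdot\one_E$. The pattern is \emph{corrected}
  if $\sum_x\lambda_x\omega_x>0$ for all non-zero $\omega\in\cK$, and it
  \emph{defeats} the decoder if this cost is negative for some
  $\omega\in\cK$. In the remaining case there is a tie.
\end{Definition}

Vontobel and Smarandache~\cite[Th.~12]{VS}, see also~\cite{SV}, showed that $E$
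is corrected if $|E|\le q/2$ and defeats the decoder if $|E|>q$. The second
bound comes from a single pseudo-codeword, the canonical completion, which
equals $1$ on $E$ and $1/q$ elsewhere. Vontobel and Koetter~\cite{VK} extended
this bound to regular LDPC codes and improved it numerically for small degrees,
using pseudo-codewords that depend on larger neighborhoods. We determine how
much can be gained for random patterns when \emph{all} pseudo-codewords are
allowed. Nothing is gained to first order, and the second-order gain is
described by the following constant.

\begin{Definition}
  \label{def:kappa}
  Let $\vartheta\defeq\exp(-1)$, let $Z$ be standard normal, and put
  \[
    Q_j(a)\defeq\E\big[(Z-a)^j\,\one_{Z>a}\big],
    \qquad
    r_c(a)\defeq\frac{Q_2(a)/c-Q_1(a)^2-Q_0(a)^2}{Q_0(a)^2},
  \]
  \[
    \kappa^*\defeq\inf\left\{\sqrt{r_\vartheta(a)}\;
      \frac{Q_0(a)\,Q_1(b)}{Q_1(a)\,Q_0(b)}
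      \;\middle|\; a,b\in\R,\ r_\vartheta(a)\,r_1(b)\le1\right\}.
  \]
\end{Definition}

The constant is finite because $r_1(b)\to0$ as $b\to-\infty$. It is also
positive. Indeed, Bessel's inequality $Q_2\ge Q_1^2+Q_0^2$ shows that both
$r_\vartheta$ and $r_\vartheta Q_0^2/Q_1^2$ are at least $1/\vartheta-1$. Since
$r_1(b)\to\infty$ as $b\to\infty$, the feasible $b$ are bounded above, and so
$Q_1(b)/Q_0(b)$ is bounded away from zero. A numerical evaluation, which the
proofs do not use, gives $\kappa^*\approx1.55$ near $(a,b)=(-1.31,-0.43)$.

\begin{Theorem}
  \label{th:main}
  Let $q\to\infty$, and let $E$ be a uniformly random pattern of size $e=e(q)$,
  where $(q-e)/\sqrt q\to\kappa\in\R$. If $\kappa>\kappa^*$, then $E$ is
  corrected with probability $1-o(1)$. If $\kappa<\kappa^*$, then $E$ defeats
  the decoder with probability $1-o(1)$.
\end{Theorem}

\begin{Corollary}
  \label{cor:waterfall}
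  Fix $\zeta\in\R$. On the BSC with crossover probability $(q+\zeta\sqrt q)/n$,
  the block error probability of LP decoding tends to $\Pr(Z\le\zeta+\kappa^*)$
  as $q\to\infty$, however ties are resolved.
\end{Corollary}

In this regime the canonical completion gives the lower bound
$\Pr(Z\le\zeta)$. For worst-case patterns, in contrast, the bound $q$ can
hardly be lowered at all.

\begin{Example}
  Let $E$ consist of $q-1$ points of a line $L$. Let $\omega\in\cK$ be non-zero
  and let $W$ be its total weight outside $L$. The other $q$ lines through a
  point $x\in L$ give $q\omega_x\le W$. Hence $W>0$, the weight of $\omega$ on
  $E$ is less than $W$, and $E$ is corrected. \hfill$\square$
\end{Example}

The general guarantees for LP decoding that we know of rely on
expansion~\cite{FMSSW}, on a random Tanner graph~\cite{DDKW}, or on large
girth~\cite{ADS}. Scaling laws like Cor.~\ref{cor:waterfall} are known for
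iterative decoding of random ensembles on the erasure channel~\cite{AMRU}. Here
the graph is deterministic and has girth six, and about $q$ random points
determine a linear program in about $q^2$ variables.

Our proof uses polynomials in the error pattern that are indexed by trees. That
such polynomials behave like Gaussians and their Hermite polynomials is an idea
from the analysis of message passing on random matrices; see Bayati, Lelarge,
and Montanari~\cite{BLM}, and especially Jones and Pesenti~\cite{JP}. Related
universality results for nearly deterministic and deterministic matrices are
in~\cite{DSL,GJKP}. We do not analyze an algorithm. Instead we test an
\emph{arbitrary} certificate of success or failure against the tree
polynomials. The central step, Lemma~\ref{lem:bootstrap}, shows by repeated
squaring that the resulting correlations are bounded. What remains is a scalar
problem, similar to those that Gordon's comparison method~\cite{Gordon} yields
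for Gaussian matrices.

Sec.~\ref{sec:cert} puts the certificates of success and of failure into a
common form. Sec.~\ref{sec:trees} develops the tree polynomials,
Sec.~\ref{sec:limit} passes to the limit, and Sec.~\ref{sec:threshold} solves
the scalar problem. Sec.~\ref{sec:conclusions} contains concluding remarks.

\section{Certificates of Success and Failure}
\label{sec:cert}

Throughout, $e$ and $\kappa$ are as in Th.~\ref{th:main} and
$\delta\defeq q^{-1/2}$. For two functions on points, or two functions on
lines, let $\ip fg\defeq\frac1n\sum_u f(u)g(u)$ and
$\overline f\defeq\ip f\one$. Let $N\defeq\mH\one_E$ count the flips on each
line, and let $T\defeq\{N=1\}$ be the set of \emph{tangents}. With
$\mathbf J$ the all-ones matrix, put
\[
  \mM\defeq\delta\Big(\mH-\frac{q+1}{n}\mathbf J\Big).
\]
We write $\mM$ also for the transpose, so that $\mM$ maps point functions to
line functions and vice versa. From $\mH\mH^{\mathsf T}=q\mathbf I+\mathbf J$
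and the definition,
\begin{equation}
  \label{eq:M}
  \mM\one=0,\qquad \mM\mM f=f-\overline f,\qquad
  |\mM(v,u)|\le\delta,\qquad \sum_u|\mM(v,u)|\le2/\delta .
\end{equation}

\begin{Definition}
  Consider a sequence of patterns of size $e$, with $q\to\infty$. A
  \emph{$(\beta,\mu)$-certificate} is a sequence of point functions $h$ and
  line functions $s$ such that
  \begin{itemize}
    \item $s=\beta_q+\epsilon\,\mM h$, where $\beta_q\to\beta$ and
      $\epsilon\in\{\pm1\}$ is fixed;
    \item $h=h_++h_0$, where $h_+\ge0$ vanishes on $E$,
      $\overline{h_+}\le\mu+o(1)$, and $\overline{|h_0|}=\err$;
    \item $s\ge0$ on $T$, and $\ip s{N-1}\to0$.
  \end{itemize}
  It is \emph{concentrated} if moreover $\ip{|s|}{\one-\one_T}=\err$.
\end{Definition}

The certificate of success is a rescaled dual witness, cf.~\cite{FMSSW}.

\begin{Lemma}
  \label{lem:success}
  A sequence of patterns that do not defeat the decoder has a concentrated
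  $(1,\kappa)$-certificate.
\end{Lemma}

\begin{Proof}
  By Farkas' lemma there are numbers $a_{L,x}\ge0$, $x\in L$, such that
  $\mH^{\mathsf T}a-2b\le\lambda$, where $a_L\defeq\sum_xa_{L,x}$ and
  $b_x\defeq\sum_La_{L,x}$. Let $A\defeq\sum_La_L$. Summing the inequality over
  all points gives $(q-1)A\le n-2e$, so $A\le q+o(1)$. Summing it over $E$
  gives
  \[
    \sum_{L,x}a_{L,x}\big(1-2\cdot\one_E(x)+N(L)\big)\le A-e .
  \]
  The bracket equals $N(L)-1\ge0$ if $x\in E$ and $N(L)+1$ otherwise. Hence
  \[
    A\ge e,\qquad \sum_La_L|N(L)-1|=O(\sqrt q),\qquad
    \sum_{y\notin E}b_y=O(\sqrt q).
  \]
  Put $s\defeq qa$ and $h\defeq\sqrt q\,(\one-\mH^{\mathsf T}a)$.
  By~\eqref{eq:M} we have $s=qA/n-\mM h$, and $qA/n\to1$. Moreover $s\ge0$ and
  $\ip s{|N-1|}=O(\delta)$.

  Outside $E$ we have $h\ge-2\sqrt q\,b$, while
  $\sum_{x\in E}|h_x|\le\sqrt q\,(e+\sum_La_LN(L))=O(q^{3/2})$. So if $h_+$ is
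  the positive part of $h$ outside $E$, then $\overline{|h_0|}=O(\delta)$.
  Finally, $\overline h\le\sqrt q\,(1-(q+1)e/n)\to\kappa$.
\end{Proof}

For $x\in E$ and $y\notin E$, let $\tau(x,y)$ indicate that the line $xy$ is a
tangent. We call $E$ \emph{regular} if, with errors at most $q^{3/5}$, every
point of $E$ lies on $\vartheta q$ tangents and, for all distinct
$y,y'\notin E$,
\[
  \sum_{x\in E}\tau(x,y)=\vartheta q,\qquad
  \sum_{x\in E}\tau(x,y)\tau(x,y')=\vartheta^2q .
\]

\begin{Lemma}
  \label{lem:failure}
  A random pattern is regular with probability $1-o(1)$. A sequence of regular
  patterns that are not corrected has a $(-\kappa,1)$-certificate.
\end{Lemma}

\begin{Proof}
  Sample $e$ points independently; they are distinct with probability bounded
  away from zero. Each of the three counts concerns lines through one or two
  fixed centers. Evaluate it with the center deleted from each of its lines.
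  Moving one sample point then changes the count by at most $5$, and its mean
  is the stated value up to $O(\sqrt q)$. McDiarmid's inequality and a union
  bound prove the first claim.

  Now let $\omega\in\cK$ be non-zero and have cost at most zero. Write
  $\omega=u+v$, with $u$ supported on $E$ and $v$ outside $E$, and scale so
  that $\sum u=e\ge\sum v$. Summing the cone inequalities at $y$ gives
  $v_y\le2e/(q+2)=O(1)$.

  We first show that $u$ is nearly constant. Let
  $F\defeq\{x\in E\mid u_x>1\}$, and call $y\notin E$ exceptional if
  $\sum_{x\in F}(\tau(x,y)-\vartheta)>q^{9/10}$. By regularity, the vectors
  $(\tau(x,y)-\vartheta)_{x\in E}$ have pairwise dot products $O(q^{3/5})$. If
  there are $j$ exceptional points, the Cauchy--Schwarz inequality gives
  $j^2q^{9/5}\le e\,(je+j^2O(q^{3/5}))$, so $j=O(q^{1/5})$. Summing the cone
  inequalities at $x$ over all tangents through all $x\in F$ now yields
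  \[
    (\vartheta q-q^{3/5})\sum_{x\in F}u_x
    \le\sum_yv_y\sum_{x\in F}\tau(x,y)
    \le e\,(\vartheta|F|+q^{9/10})+O(q^{6/5}).
  \]
  Therefore $\sum_{x\in E}|u_x-1|=2\sum_{x\in F}(u_x-1)=O(q^{9/10})$.

  Put $h_+\defeq qv$, $h_0\defeq q(\one_E-u)$,
  $\beta_q\defeq-\sqrt q\,(1-(q+1)e/n)$, and $s\defeq\beta_q+\mM h$. On a
  tangent we have $\mH v\ge\mH u$, so $\mH h\ge q$. Since $\overline h\le qe/n$,
  this gives $s\ge0$ on $T$. Finally, $\mM N=\sqrt q\,(\one_E-e/n)$ and
  $\ip h{\one_E}=0$, so
  $\ip s{N-1}=\beta_q(\overline N-1)-\sqrt q\,\overline h\,e/n\to0$.
\end{Proof}

\section{Tree Polynomials of the Error Pattern}
\label{sec:trees}

In this section the points carry independent Poisson variables $\eta_x$ of mean
$\rho\defeq1/(q+1)$. We put $E\defeq\{\eta\ge1\}$, $N\defeq\mH\eta$, and
$T\defeq\{N=1\}$. With probability $\Omega(\delta)$, $\eta$ is the indicator of
a set of size $e$, and this set is then uniformly distributed. Thus events of
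probability $o(\delta)$ may be ignored in Th.~\ref{th:main}.

Let $\nu$ be $\rho$ times the counting measure on $\cP$, so that every line has
measure one. A \emph{kernel} is a function $f:\cP^d\to\R$, and $\|f\|$ is its
norm in $L^2(\nu^d)$. Its multiple Poisson integral is
\[
  I(f)\defeq\sum_{\mathbf x\in\cP^d}f(\mathbf x)
    \prod_{z\in\cP}C^{(\rho)}_{j_z(\mathbf x)}(\eta_z).
\]
Here $j_z(\mathbf x)$ counts the occurrences of $z$ in $\mathbf x$, and the
Charlier polynomials are defined by
$\sum_jC_j^{(\rho)}(i)\,t^j/j!=(1+t)^i\exp(-\rho t)$. We write
$C_j\defeq C_j^{(1)}$.

We use the following standard facts~\cite[Ch.~12]{LP}. Integrals of different
orders are orthogonal, and $\E I(f)^2\le d!\,\|f\|^2$, with equality for
symmetric $f$. We have $I(\one_L^{\otimes k})=C_k(N(L))$, and
$I(f\otimes f')=I(f)I(f')$ if $f$ and $f'$ live on disjoint sets of points.
Finally, the diagram formula states that
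\begin{equation}
  \label{eq:diagram}
  \E\prod_{i=1}^jI(f_i)=\sum_\pi\val(\pi).
\end{equation}
The sum is over the partitions $\pi$ of all variables into blocks of size at
least two, no block containing two variables of the same kernel. The value
$\val(\pi)$ is obtained from $\bigotimes_if_i$ by identifying the variables of
each block and integrating against $\nu$. Two kernels are \emph{neighbors} in
$\pi$ if they share a block. The joint cumulant of the $I(f_i)$ is the same sum
over those $\pi$ whose neighbor graph is connected.

To \emph{pin} a variable is to fix its value. Let $\|f\|_*$ be the largest norm
of a kernel obtained from $f$ by pinning any set of variables, possibly empty.
This norm is multiplicative under tensor products. A \emph{cut} pins a set of
variables and divides the others into inputs and outputs. It turns $f$ into an
operator between $L^2$ spaces, of norm at most $\|f\|_*$. A cut is
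\emph{proper} if it pins some variable, or if it has both an input and an
output. The next proof uses the ordering technique of Mingo and
Speicher~\cite{MS}.

\begin{Lemma}
  \label{lem:diagram}
  (i) If $f$ has $d$ variables and $p$ is even, then
  $\|I(f)\|_p\le(pd)^d\|f\|_*$.

  (ii) Suppose that $\|f_i\|_*\le\Lambda$ and that all proper cuts of $f_i$
  have norm at most $\Lambda\delta$, for $1\le i\le j$. If $b$ of the kernels
  have at least two neighbors in $\pi$, then
  $|\val(\pi)|\le\Lambda^j\delta^{b/3}$.
\end{Lemma}

\begin{Proof}
  Order the kernels. In each block, declare the first variable an output, the
  last an input, and the others pinned. Then $\val(\pi)$ is a composition of
  $j$ operators acting on functions of the currently open blocks. The $i$-th
  operator is block diagonal in its pinned variables and is the identity on the
  blocks that $f_i$ does not meet. So $|\val(\pi)|$ is at most the product of
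  the norms of these cuts, each maximized over the pinned values.

  There are at most $(pd)^{pd}$ partitions of $pd$ variables, which gives~(i).
  For~(ii), a kernel that is placed between two of its neighbors receives a
  proper cut. In a random order, this happens on average to at least $b/3$
  kernels.
\end{Proof}

\begin{Definition}
  Let $\chi^k_L$ be the indicator of the $k$-tuples of distinct points of the
  line $L$. Products and trees are families of kernels, indexed by lines or by
  points, and defined recursively as follows.
  \begin{itemize}
    \item A \emph{line product} is
      $f_L=\chi_L^k\otimes g^1_L\otimes\dots\otimes g^m_L$, where $k+m\ge2$ and
      the $g^i$ are line trees. (The recursion starts with $m=0$.)
    \item A \emph{point product} is $f_y=g^1_y\otimes\dots\otimes g^m_y$, where
      $m\ge2$ and the $g^i$ are point trees. Formulas that contain $\chi^k$ are
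      read with $k=0$ at points.
    \item A \emph{tree} is $g_v=\sum_u\mM(v,u)f_u$, where $f$ is a product. It
      is a point tree if $f$ is a line product, and vice versa.
  \end{itemize}
\end{Definition}

We regard a tree as a formal expression, so that the same tree is defined for
every $q$.

\begin{Lemma}
  \label{lem:kernels}
  There is a bound $\Lambda_d=d^{O(d)}$, independent of $q$, such that the
  following holds for families with $d$ variables.

  (i) If $f$ is a product or a tree, with any variables pinned, then
  $\|\sum_ua_uf_u\|\le\Lambda_d(\sum_ua_u^2)^{1/2}$ for all real $a_u$. In
  particular, $\|f_u\|_*\le\Lambda_d$.

  (ii) If $g$ is a tree, every proper cut of $g_v$ has norm at most
  $\Lambda_d\delta$, unless $v$ is a point and some variable is pinned at $v$.
\end{Lemma}

\begin{Proof}
  We use induction. The symbol $\lesssim$ hides the constants of the factors
  $g^i$ and a further factor $O(d\,k^k)$, or their squares in quadratic
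  estimates. Fewer than $d$ products occur in the construction, and their
  values of $k$ add up to $d$, so the final constant is $d^{O(d)}$. The Gram
  matrix of a family of tensor products is the entrywise product of the Gram
  matrices. We use Schur's inequality $\|A\circ B\|\le\|A\|\max_iB_{ii}$ for
  positive semidefinite $A$ and $B$.

  (i) The claim is a bound on the norm of the Gram matrix. For $k\ge2$ the
  kernels $\chi_L^k$ have disjoint supports and norm at most one, also after
  pinning. For a product with a tree factor, apply Schur's inequality. For a
  tree, use that $\mM$ is a contraction.

  (ii) Write $g_v=\sum_u\mM(v,u)f_u$ and $m_u\defeq|\mM(v,u)|$. If $F$ is a
  possibly pinned tree, or an unpinned $\chi^k$ with $k\ge1$, then
  \begin{equation}
    \label{eq:weighted}
    \text{the Gram matrix of $(\sqrt{m_u}\,F_u)_u$ has norm}\lesssim\delta .
  \end{equation}
  This follows from~(i) and $m_u\le\delta$, except for $F=\chi^1$. In that case
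  the entries are $\sqrt{m_Lm_{L'}}\,\rho\,|L\cap L'|$, and the norm is at most
  $\delta+\rho\sum_Lm_L\le3\delta$.

  \emph{Case 1: a variable of $\chi^k$ is pinned at $x\ne v$.} Only lines
  through $x$ contribute, and $\sum_{L\ni x}\mM(v,L)^2\le2\delta^2$.
  Apply~(i).

  \emph{Case 2: a variable of a factor $g^1$ is pinned, but none of $\chi^k$.}
  By induction, $\|g^1_u\|\lesssim\delta$ after pinning, for all but at most
  $d$ indices $u$. Those indices contribute $\lesssim\delta$ to $g_v$. On the
  other indices, apply~\eqref{eq:weighted} to a second factor. By Schur's
  inequality, the Gram matrix of $(\sqrt{m_u}f_u)_u$ has norm
  $\lesssim\delta^3$. Their contribution therefore has squared norm
  $\lesssim\delta^3\sum_um_u\le2\delta^2$.

  \emph{Case 3: nothing is pinned.} Color the points independently with $k$
  equally likely colors. Then $\chi_L^k$ is $k^k$ times the expectation of
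  $\one_L^{\otimes k}$ restricted to the tuples whose $i$-th entry has color
  $i$ for all $i$. This restriction does not depend on $L$ and does not
  increase the norm of a cut. So we may replace $\chi^k$ by $k$ factors
  $\chi^1$.

  There are now at least two factors. We can choose distinct factors $F$ and
  $F'$ such that $F$ has an output and $F'$ has an input. Viewed as operators,
  they satisfy
  \[
    \Big\|\sum_um_uF_uF_u^*\Big\|\lesssim\delta,\qquad
    \Big\|\sum_um_u(F'_u)^*F'_u\Big\|\lesssim\delta .
  \]
  For a factor with only outputs or only inputs, this is~\eqref{eq:weighted}.
  For any other factor it follows by induction from
  $\sum_um_u\delta^2\le2\delta$. Write $f_u=A_uB_u$, where
  $A_u=F_u\otimes\mathrm{Id}$ and $B_u$ applies all other factors. Those other
  than $F'$ have norm $\lesssim1$, so
  \[
    \Big\|\sum_u\mM(v,u)A_uB_u\Big\|^2
    \le\Big\|\sum_um_uA_uA_u^*\Big\|\,\Big\|\sum_um_uB_u^*B_u\Big\|
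    \lesssim\delta^2 .
  \]
\end{Proof}

A \emph{field of complexity $d$} is a formal combination $w=\sum_ic_ig^i$ of
point trees, or of line trees, each with at most $d$ variables, such that
$\sum_i|c_i|\le2^d$. Expanding multilinearly, we put
\[
  [\chi^kw^m](u)\defeq I(\chi_u^k\otimes w_u^{\otimes m}),\qquad
  \sigma(w)^2\defeq\E\,[w](u)^2 .
\]
Variances and covariances of fields do not depend on $u$, since collineations
act transitively on points and on lines. For $k+m\ge2$, let
$w^{k,m}\defeq\mM(\chi^k\otimes w^{\otimes m})$. This is a field of the other
kind, and $[w^{k,m}]=\mM[\chi^kw^m]$.

A circle, as in $w_u^\circ$ or $[w^m]^\circ(u)$, means that the kernel is
restricted to the tuples that avoid the point or line $u$. We denote by
$\He_m(\cdot\,;\sigma)$ the monic Hermite polynomials for variance $\sigma^2$,
and omit $\sigma$ if it equals one.

From now on, $\ell\defeq\lceil\log\log q\rceil$ and
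$p\defeq2\lceil\log q\rceil$, and $\Lambda$ stands for any quantity bounded by
$\exp(\ell^{O(1)})=q^{o(1)}$. By Markov's inequality, a random variable $X$ is
$O(\|X\|_p)$ with probability $1-q^{-10}$. Thus $L^p$ bounds give bounds that
hold at all points and lines simultaneously.

\begin{Lemma}
  \label{lem:gauss}
  Let $w$ be a field with $\sigma\defeq\sigma(w)\le2$. Assume that its
  complexity and the integers $k,m,k',m'$ are at most $\ell^{O(1)}$.
  \begin{itemize}
    \item[(a)] If $k+m\ge2$ and $k'+m'\ge2$, the covariance of $w^{k,m}$ and
      $w^{k',m'}$ is $k!\,m!\,\sigma^{2m}\one_{(k,m)=(k',m')}+\err$.
  \end{itemize}
  Moreover, the following hold with probability $1-O(1/q)$.
  \begin{itemize}
    \item[(b)] We have $|[\chi^kw^m]|\le\Lambda$ everywhere. If $k+m\ge2$,
      then $\overline{[\chi^kw^m]}=\err$.
    \item[(c)] At all lines, or at all points outside $E$, we have
      $|[w]|\le\log^2q$ and
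      \[
        [w^m]^\circ=\He_m([w];\sigma)+\err,\qquad
        [\chi^kw^m]=[\chi^k]\,\He_m([w];\sigma)+\err .
      \]
  \end{itemize}
\end{Lemma}

\begin{Proof}
  The first part of~(b) follows from Lemmas~\ref{lem:diagram}(i)
  and~\ref{lem:kernels}(i). The latter also shows that the average has second
  moment at most $\Lambda/n$, which gives the second part.

  We next compare kernels with their restrictions. For a line tree $g$,
  Lemma~\ref{lem:kernels}(ii) and $\nu(L)=1$ give
  $\|g_L-g_L^\circ\|_*\le\Lambda\delta$. Hence, term by term in the multilinear
  expansion,
  \begin{equation}
    \label{eq:line:circ}
    \big\|\chi_L^k\otimes\big(w_L^{\otimes m}-(w^\circ_L)^{\otimes m}\big)\big\|_*
    \le\Lambda\delta ,
  \end{equation}
  and so $[\chi^kw^m]-[\chi^k][w^m]^\circ$ has $L^p$ norm at most
  $\Lambda\delta$. At a point $y$, a kernel $f$ with $d=\ell^{O(1)}$ variables
  satisfies $\|f-f^\circ\|\le\sqrt{d\rho}\,\|f\|_*$. Moreover, sorting the
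  tuples by their entries equal to $y$ and using $C_j^{(\rho)}(0)=(-\rho)^j$,
  we get
  \begin{equation}
    \label{eq:point:circ}
    \big\|\one_{\eta_y=0}\,\big(I(f)-I(f^\circ)\big)\big\|_p
    \le\Lambda\rho\,\|f\|_* .
  \end{equation}
  We may therefore work with restricted trees. For these,
  Lemma~\ref{lem:kernels}(ii) has no exception, so Lemma~\ref{lem:diagram}(ii)
  applies. Put $X\defeq[w]^\circ(u)$ and
  $\sigma_\circ^2\defeq\E X^2=\sigma^2+O(\Lambda\delta)$.

  (a) Expand $\E\,[w^m]^\circ[w^{m'}]^\circ$ by~\eqref{eq:diagram}, and view
  the $m+m'$ trees as separate kernels. The partitions in which every tree has
  exactly one neighbor contribute $m!\,\sigma_\circ^{2m}\one_{m=m'}$. The
  others contribute at most $\Lambda\delta^{1/3}$. The variables $[\chi^k](L)$
  are orthogonal, have second moment $k!\,(1+O(k^2/q))$, and are independent of
  the restricted integrals at $L$. Finally, by~\eqref{eq:M} and transitivity,
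  $\mM$ preserves covariances up to the covariance of the averages, which is at
  most $\Lambda/n$.

  (c) Let $d$ be the complexity of $w$. In a connected partition of $j\ge3$
  trees, a tree with one neighbor is attached by blocks of size two to a tree
  with at least two neighbors. The latter carries at most $d$ such trees. So at
  least $j/(d+1)$ trees have two or more neighbors. For $3\le j\le p$ and large
  $q$, the $j$-th cumulant of $X$ is thus at most
  $(\Lambda\,\delta^{1/(3d+3)})^j\le1$ in absolute value. Hence
  $\E X^p\le(3p)^p$, which proves the bound on $[w]$.

  It remains to compare $\He_m(X;\sigma_\circ)$ with $[w^m]^\circ(u)$. In the
  multilinear expansion of the former, a group of $m$ trees gives a sum over
  its partial matchings. Each matched pair contributes minus its covariance,
  and each unmatched tree contributes its integral. Now expand
  \[
    \E\big(\He_m(X;\sigma_\circ)-[w^m]^\circ(u)\big)^p
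  \]
  over the partitions for $p$ groups of $m$ trees. By inclusion--exclusion,
  the first term selects the partitions in which no two trees of the group form
  a connected component. The second term selects those in which no two trees of
  the group are neighbors. These conditions agree unless some tree of the group
  has at least two neighbors. So every surviving partition has at least $p$
  such trees, and the expectation is at most $(\Lambda\delta^{1/3})^p$.
\end{Proof}

The indicator of $T$ is not a polynomial of low degree, so it needs a separate
argument. Its Charlier expansion is
\begin{equation}
  \label{eq:tk}
  \one_{N=1}=\sum_{k\ge0}t_kC_k(N),\qquad
  t_k\defeq\vartheta\,\frac{(-1)^k(1-k)}{k!} .
\end{equation}
Note that $t_1=0$. We truncate the expansion at $K\defeq\ell^4$.

\begin{Lemma}
  \label{lem:tangent}
  Let $w$ be a line field of complexity $\ell^2$, fix $m\ge0$, and put
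  \[
    R\defeq\one_T\,[w^m]^\circ-\sum_{k\le K}t_k\,[\chi^kw^m].
  \]
  With probability $1-O(1/q)$, the quantity $\delta\,|\sum_{L\ni y}R(L)|$ is at
  most $1/\ell$ at all points with $\eta_y=0$, and at most $\Lambda$ at all
  points with $\eta_y=1$.
\end{Lemma}

\begin{Proof}
  Fix $y$. Put $\varphi\defeq\one_T-\sum_{k\le K}t_k[\chi^k]$ and
  $Y_L\defeq[w^m]^\circ(L)$. Then $R(L)-\varphi(L)Y_L$ is a combination of
  integrals of the kernels in~\eqref{eq:line:circ}. Such a kernel $f_L$, say
  with $d$ variables, vanishes unless some variable lies on $L$. A tuple that
  avoids $y$ meets at most $d$ lines through $y$. So
  $F\defeq\delta\sum_{L\ni y}f_L$ and its restriction at $y$ satisfy
  \[
    \|F\|_*\le\Lambda,\qquad
    \|F^\circ\|_*\le\delta\sqrt{d(q+1)}\,\max_L\|f_L\|_*\le\Lambda\delta .
  \]
  By Lemma~\ref{lem:diagram}(i) and~\eqref{eq:point:circ}, these terms are
  well within the claimed bounds.

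  It remains to bound $\sum_{L\ni y}\varphi(L)Y_L$. From~\eqref{eq:tk} and
  $\|\one_L^{\otimes k}-\chi_L^k\|\le k\sqrt\rho$ we get
  $\|\varphi(L)\|_2=O(\exp(-K))$. Condition on $\eta_y=j\in\{0,1\}$. The
  variables $\varphi(L)$, $L\ni y$, are then independent, with $L^p$ norm at
  most $\Lambda$. If $j=0$, their $L^2$ norm is still $O(\exp(-K))$. Their mean
  is $O(1/q)$, because $[\chi^k]$ remains centered for $k\ge2$ and
  $\Pr(N(L)=1\mid\eta_y=j)=t_0+O(1/q)$. The means contribute at most $\Lambda$
  to the sum, so we may assume that the $\varphi(L)$ are centered.

  We use decoupling by a random subset. For a set $\cI$ of lines through $y$,
  let $Y_L^{\cI}$ be $Y_L$ with its kernel restricted to the tuples that avoid
  all lines of $\cI$. These variables are independent of
  $(\varphi(L))_{L\in\cI}$. By Lemmas~\ref{lem:diagram}(i)
  and~\ref{lem:kernels}(i), their $L^p$ norms are $\exp(O(\ell^3))$.
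  Rosenthal's inequality~\cite{JSZ} for independent centered variables reads
  \[
    \Big\|\sum_iX_i\Big\|_p\le O(p)\Big(\big(\textstyle\sum_i\|X_i\|_2^2\big)^{1/2}
    +\big(\sum_i\|X_i\|_p^p\big)^{1/p}\Big).
  \]
  Applying it conditionally on the $Y_L^\cI$, we obtain
  \begin{equation}
    \label{eq:rosenthal}
    \Big\|\sum_{L\in\cI}\varphi(L)Y_L^{\cI}\Big\|_p
    \le\exp(O(\ell^3))\,\sqrt q\,\|\varphi(L)\|_2+\Lambda .
  \end{equation}
  Let $\cI$ contain each line through $y$ independently with probability
  $\theta$, and let $\Pi(\theta)$ be the average over $\cI$ of the sum
  in~\eqref{eq:rosenthal}. A tuple of $Y_L$ that meets $i$ lines through $y$
  receives the weight $\theta(1-\theta)^i$. Hence $\Pi$ is an $L^p$-valued
  polynomial of degree $D\le m\ell^2+1$, and
  $\Pi'(0)=\sum_{L\ni y}\varphi(L)Y_L$. The Markov brothers' inequality, applied
  after any linear functional, gives
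  $\|\Pi'(0)\|_p\le2D^2\max_{0\le\theta\le1}\|\Pi(\theta)\|_p$. Since
  $K=\ell^4$, the bound~\eqref{eq:rosenthal} finishes the proof.
\end{Proof}

\section{The Limit of a Certificate}
\label{sec:limit}

There are countably many trees, and by Lemma~\ref{lem:kernels}(i) each has
bounded variance as $q\to\infty$. We work along a subsequence on which all
their covariances converge. Let $\sigma_\infty$ be the limiting seminorm on
fields with fixed coefficients.

A \emph{seed} is a field $w_0$ with fixed rational coefficients and
$\sigma_\infty(w_0)<2$. Its \emph{descendants} and their \emph{sizes} are given
by the following rules, where only sizes up to $\ell^5$ are admitted.
\begin{itemize}
  \item The seed has size $1$, and the point field
    $\mM\chi^k/\sqrt{k!}$ has size $k$ for $k\ge2$.
  \item If $w$ has size $r$, then $w^{k,m}/(2^m\sqrt{k!\,m!})$ has size $mr+k$,
    for $m\ge1$ and $k+m\ge2$.
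\end{itemize}
There are at most $\Lambda$ descendants. One of size $r$ has complexity $O(r)$,
with a constant that depends on the seed. By Lemma~\ref{lem:gauss}(a), they all
satisfy $\sigma\le2$ for large $q$.

For a given seed and a given $m_0$, a random pattern of size $e$ therefore
satisfies the following with probability $1-o(1)$: the conclusions of
Lemma~\ref{lem:gauss} hold for all descendants and all $k,m\le\ell^5$, and
those of Lemma~\ref{lem:tangent} hold for all line descendants of complexity
$\ell^2$ and all $m\le m_0$. We call a sequence of regular patterns
\emph{typical} if each of these countably many statements holds for all large
$q$. By a diagonal argument, \emph{any property of patterns whose probability
does not tend to zero is possessed by some typical sequence.}

Fix a typical sequence and a $(\beta,\mu)$-certificate for it, and let
$B\defeq\ip s{\one_T}\ge0$. Let $w$ be a descendant and let $k+m\ge2$.
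By~\eqref{eq:M} and Lemma~\ref{lem:gauss}(b),
\begin{align}
  \ip s{[\chi^kw^m]}&=\epsilon\,\ip h{[w^{k,m}]}+\err
    &&\text{if $w$ is a line field},\label{eq:line:to:point}\\
  \ip h{[w^m]}&=\epsilon\,\ip s{[w^{0,m}]}+\err
    &&\text{if $w$ is a point field}.\label{eq:point:to:line}
\end{align}
Averaging the bound of Lemma~\ref{lem:tangent} over $y$ gives
$\overline R=o(\delta)$. So $\mM R$ is $o(1)$ outside $E$ and at most $\Lambda$
on $E$, and $\ip sR=\beta_q\overline R+\epsilon\ip h{\mM R}=o(1)$. For line
descendants of complexity $\ell^2$ and fixed $m\ge0$,
Lemma~\ref{lem:gauss}(c) now gives, uniformly,
\begin{equation}
  \label{eq:on:T}
  \big\langle s,\one_T\He_m([w];\sigma(w))\big\rangle
  =\sum_{k\le K}t_k\ip s{[\chi^kw^m]}+o(1+B).
\end{equation}

The idea of the next lemma is that a non-negative function which correlates
strongly with $[w]$ correlates much more strongly with $[w]^2$. The three
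identities above turn that square into another field. Repeating this would
contradict the bound $\log^2q$.

\begin{Lemma}
  \label{lem:bootstrap}
  There is a constant $C$, depending only on $\beta$ and $\mu$, such that for
  every seed and all sufficiently large $q$ we have $B\le C$ and
  \begin{align*}
    |\ip h{[w]}|&\le C\,2^r &&\text{for all point descendants $w$ of size $r$},\\
    |\ip s{[w]}|&\le C\,2^r &&\text{for all line descendants $w$ of size
      $r\le6\ell$}.
  \end{align*}
\end{Lemma}

\begin{Proof}
  Let $\psi$ be the maximum of $1$ and of all numbers $2^{-r}|\ip h{[w]}|$,
  where $w$ is a point descendant and $r$ is its size. The implied constants
  below do not depend on the seed. Note that
  $\sum_k|t_k|\,2^k\sqrt{k!}<\infty$. Thus~\eqref{eq:on:T} with $m=0$
  and~\eqref{eq:line:to:point} give $B=O(\psi)$.

  Let $w$ be a line descendant of size $r\le6\ell$. Then~\eqref{eq:on:T} with
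  $m=2$ and~\eqref{eq:line:to:point} give $\ip s{\one_T[w]^2}=O(4^r\psi)$. Since
  $s\ge0$ on $T$, the Cauchy--Schwarz inequality yields
  \[
    |\ip s{\one_T[w]}|\le\big(B\,\ip s{\one_T[w]^2}\big)^{1/2}=O(2^r\psi).
  \]
  In~\eqref{eq:on:T} with $m=1$, the terms with $k\ge1$ add up to $O(2^r\psi)$,
  again by~\eqref{eq:line:to:point}. As $t_0\ne0$, we conclude that
  \begin{equation}
    \label{eq:line:bound}
    \ip s{[w]}=O(2^r\psi).
  \end{equation}

  It remains to bound $\psi$. Suppose that $\psi>1$ is attained by $w$, of size
  $r$. Lemma~\ref{lem:gauss}(b,c) gives $\ip h{[w]}=O(\log^2q)$, so
  $r\le3\ell$. We may therefore apply~\eqref{eq:line:bound} to the descendant
  $w^{0,2}/(4\sqrt2)$, which has size $2r$. By~\eqref{eq:point:to:line} and
  Lemma~\ref{lem:gauss}(b,c), this gives $\ip{h_+}{[w]^2}=O(4^r\psi)$. Hence
  \[
    \big(2^r\psi-o(1)\big)^2\le\ip{h_+}{[w]}^2
    \le\overline{h_+}\,\ip{h_+}{[w]^2}=O(4^r\psi),
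  \]
  and $\psi=O(1)$.
\end{Proof}

Let $U$ be a Poisson variable of mean one, independent of $Z$. For a
square-integrable function $S$ of $(U,Z)$, put
$S^\perp\defeq S-\E S-\E[SZ]\,Z$.

\begin{Lemma}
  \label{lem:scalar}
  If a typical sequence has a $(\beta,\mu)$-certificate, then there are
  $\alpha,\gamma\ge0$ and square-integrable functions $S(U,Z)$ and $G(Z)$ such
  that
  \begin{align*}
    &S\ge0\text{ on }\{U=1\}, &&\E S=\beta, &&\E[SZ]=\alpha,
      &&\|S^\perp\|_2\le\gamma,\\
    &G\ge0, &&\E G\le\mu, &&\E[GZ]=\gamma, &&\|G^\perp\|_2\le\alpha .
  \end{align*}
  If the certificate is concentrated, then moreover $S=0$ on $\{U\ne1\}$.
\end{Lemma}

\begin{Proof}
  By Lemma~\ref{lem:bootstrap}, we can pass to a subsequence on which
  $\overline h$ converges and the limits $\mathfrak h(w)\defeq\lim\ip h{[w]}$
  and $\mathfrak s(w)\defeq\lim\ip s{[w]}$ exist for all fixed point fields and
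  line fields, respectively. These linear functionals are at most $2C$ on every
  seed, so they are bounded with respect to $\sigma_\infty$. Let $\gamma$ be the
  norm of $\mathfrak h$ and let $\alpha$ be the norm of $\mathfrak s$.

  Let the line field $w$ be a real multiple of a seed, with
  $\sigma_\infty(w)=1$. Such fields exist by Lemma~\ref{lem:gauss}(a), and
  $\mathfrak s(w)$ can be made arbitrarily close to $\alpha$. Put
  $S_{km}\defeq\lim\ip s{[\chi^kw^m]}$. Then $S_{00}=\beta$ and
  $S_{01}=\mathfrak s(w)$, and $S_{10}=0$ because $[\chi^1]=N-1$. For $k+m\ge2$
  we have $S_{km}=\epsilon\,\mathfrak h(w^{k,m})$ by~\eqref{eq:line:to:point}.
  Lemma~\ref{lem:gauss}(a) and Bessel's inequality give
  $\sum_{k+m\ge2}S_{km}^2/(k!\,m!)\le\gamma^2$. Thus
  \[
    S\defeq\sum_{k,m\ge0}\frac{S_{km}}{k!\,m!}\,C_k(U)\He_m(Z)
  \]
  satisfies $\E S=\beta$, $\E[SZ]=\mathfrak s(w)$, and
  $\|S^\perp\|_2\le\gamma$.

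  For fixed $w$ and $m$, Lemma~\ref{lem:bootstrap} bounds the $k$-th term
  of~\eqref{eq:on:T} by $O(|t_k|2^k\sqrt{k!})$. By dominated convergence
  and~\eqref{eq:tk},
  \[
    \lim\big\langle s,\one_T\He_m([w];\sigma(w))\big\rangle
    =\sum_kt_kS_{km}=\E\big[S\,\one_{U=1}\He_m(Z)\big].
  \]
  Since $s\ge0$ on $T$, it follows that $\E[S\,\one_{U=1}P(Z)^2]\ge0$ for every
  polynomial $P$. Polynomials are dense in Gaussian $L^4$, so $S\ge0$ on
  $\{U=1\}$.

  On a tangent, $\sum_k[\chi^k]\,t^k/k!=(1+t-\rho t)(1-\rho t)^q$, so
  $[\chi^k]\to C_k(1)$ there. For a concentrated certificate,
  Lemma~\ref{lem:gauss}(b,c) therefore gives
  $S_{km}=C_k(1)\,\E[S\,\one_{U=1}\He_m(Z)]$. Thus $S$ and $S\,\one_{U=1}$ have
  the same coefficients and are equal.

  Likewise, let the point field $w$ be a multiple of a seed with
  $\sigma_\infty(w)=1$, and put
  $G\defeq\sum_m\lim\ip h{[w^m]}\,\He_m(Z)/m!$. Then $\E G\le\mu$ and
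  $\E[GZ]=\mathfrak h(w)$. By~\eqref{eq:point:to:line} and Bessel's inequality,
  $\|G^\perp\|_2\le\alpha$. By Lemma~\ref{lem:gauss}(b,c),
  $\E[G\,P(Z)^2]=\lim\ip{h_+}{P([w]/\sigma(w))^2}\ge0$, so $G\ge0$.

  Finally, let $\mathfrak s(w)\to\alpha$ in the first construction and
  $\mathfrak h(w)\to\gamma$ in the second, and take weak limits in $L^2$. All
  the stated conditions are preserved.
\end{Proof}

\section{The Threshold}
\label{sec:threshold}

The extremal functions for Lemma~\ref{lem:scalar} turn out to be
\[
  S_a\defeq\one_{U=1}\frac{(Z-a)_+}{\vartheta\,Q_1(a)},\qquad
  G_b\defeq\frac{(Z-b)_+}{Q_0(b)},
\]
the latter up to scaling. Since $\E[Z(Z-a)_+]=Q_0(a)$, they satisfy
\begin{align*}
  \E S_a&=1, & \E[S_aZ]&=\alpha_a\defeq\frac{Q_0(a)}{Q_1(a)},
    & \|S_a^\perp\|_2&=\alpha_a\sqrt{r_\vartheta(a)},\\
  \E G_b&=1/\alpha_b, & \E[G_bZ]&=1, & \|G_b^\perp\|_2&=\sqrt{r_1(b)} .
\end{align*}
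The number $\alpha_a$ takes all positive values, and the objective function in
Def.~\ref{def:kappa} equals $\sqrt{r_\vartheta(a)}\,\alpha_a/\alpha_b$.

\medskip
\noindent\emph{Proof of Th.~\ref{th:main}:}
Suppose first that the probability that $E$ does not defeat the decoder does
not tend to zero. We must show that $\kappa\ge\kappa^*$.
Lemmas~\ref{lem:success} and~\ref{lem:scalar} provide $S$ and $G$ with
$\beta=1$ and $\mu=\kappa$, where $S$ vanishes outside $\{U=1\}$. Then $S$ is
not an affine function of $Z$, so $\gamma>0$. Consequently $G\ge0$ is not
affine either, so $\alpha>0$ and $\E G>0$.

Choose $a$ and $b$ with $\alpha_a=\alpha$ and $\alpha_b=\gamma/\E G$. The
functions $S$ and $S_a$ have the same mean and the same correlation with $Z$.
As $S\ge0$ is supported on $\{U=1\}$,
\[
  \E[SS_a]\ge\frac{\E[S\,(Z-a)]}{\vartheta Q_1(a)}
  =\frac{\E[S_a(Z-a)]}{\vartheta Q_1(a)}=\E S_a^2 .
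\]
Hence $\|S\|_2\ge\|S_a\|_2$, and so $\|S^\perp\|_2\ge\|S_a^\perp\|_2$. The same
argument compares $G$ with $\gamma G_b$. We obtain
\[
  \alpha\sqrt{r_\vartheta(a)}\le\gamma,\qquad\gamma\sqrt{r_1(b)}\le\alpha .
\]
So $(a,b)$ is feasible in Def.~\ref{def:kappa}, and
$\kappa\ge\E G=\gamma/\alpha_b\ge
\sqrt{r_\vartheta(a)}\,\alpha_a/\alpha_b\ge\kappa^*$.

Suppose next that the probability that $E$ is not corrected does not tend to
zero. We must show that $\kappa\le\kappa^*$. Lemmas~\ref{lem:failure}
and~\ref{lem:scalar} provide $S$ and $G$ with $\beta=-\kappa$ and $\mu=1$. Let
$(a,b)$ be any feasible pair and put
$\gamma_a\defeq\alpha_a\sqrt{r_\vartheta(a)}$, so that
$\|\gamma_aG_b^\perp\|_2\le\alpha_a$. The sign conditions and the
Cauchy--Schwarz inequality give
\begin{align*}
  0&\le\E\big[S_a(U,Z)\,S(U,-Z)\big]\le-\kappa-\alpha_a\alpha+\gamma_a\gamma,\\
  0&\le\E\big[\gamma_aG_b(Z)\,G(-Z)\big]
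     \le\gamma_a/\alpha_b-\gamma_a\gamma+\alpha_a\alpha .
\end{align*}
Adding them yields $\kappa\le\gamma_a/\alpha_b$, and taking the infimum yields
$\kappa\le\kappa^*$. \hfill$\square$

\medskip
\noindent\emph{Proof of Cor.~\ref{cor:waterfall}:}
Given its size, the pattern is uniform, and $(q-|E|)/\sqrt q$ converges in
distribution to $Z-\zeta$. Since Th.~\ref{th:main} applies to every sequence
$e(q)$, it holds uniformly for $\kappa$ in compact sets that avoid $\kappa^*$.
The error probability therefore tends to $\Pr(Z-\zeta<\kappa^*)$.
\hfill$\square$

\section{Conclusions}
\label{sec:conclusions}

For random patterns and large $q$, LP decoding of the $\PGq$ code reaches about
twice its guaranteed radius. The canonical completion misses the true threshold
by $(\kappa^*+o(1))\sqrt q$ flips, which is of the same order as the width of
the waterfall.

The errors in this regime are not caused by codewords. The concentration
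argument of Lemma~\ref{lem:failure} shows that a flipped bit is in about
$(1+\vartheta^2)q/2$ unsatisfied checks, and any other bit in about
$(1-\vartheta^2)q/2$. So one-step majority-logic decoding, and with it ML
decoding, has vanishing error probability on the channels of
Cor.~\ref{cor:waterfall}.

Our argument is asymptotic. It gives no rate of convergence and makes no
statement at $\kappa=\kappa^*$. For patterns of fixed size, the true width of
the transition, which we have only shown to be $o(\sqrt q)$, remains open.

\end{document}
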